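# Disentanglement Beyond Two Modalities: A Krull–Schmidt Theorem for Finite, Minimal, Pairwise-Connected Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal disentanglement splits $M$ modalities into independent factors, each shared by some subset of them. For $M\ge3$ it is unclear whether the data determine these factors, because modalities can obey exact constraints that no pair reveals. We settle this question for finite-alphabet sources that are *minimal* (each modality is a minimal sufficient statistic for the others) and *pairwise connected* (no two modalities have a nonconstant common function). Every such source factors into independent primes whose laws are unique up to relabeling. The factors are unique as random variables if and only if none of them can control commuting symmetries of prime order of another, a mechanism we call a *parity twist*. The same conclusions hold for the subset-indexed atoms of the multimodal Venn diagram. Uniqueness of the prime laws fails if either assumption is dropped. All results are exact and at the population level, and the proofs are self-contained.

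## 1 Introduction

Multimodal data are often pictured as a Venn diagram. Each subset $A$ of the modalities has an atom $z_A$, and each modality combines the atoms that it sees. Rizou, Frossard and Thanou [1] build a scalable method on this picture. They group the atoms into pairwise shared and unique components and learn these with one encoder per modality.

Their guarantees, like those of Wang et al. [2], concern the optima of information objectives. They do not say whether the atoms themselves are well defined. Two lossless decompositions into independent parts might disagree about what the parts are, and even about their laws.

Identifiability theory addresses this in continuous models where views share content exactly [3, 4], or observe independent components through smooth noise [5]. A third modality brings a different kind of dependence. Three bits with even parity are pairwise independent, yet any two determine the third. The multiplication table of any finite group behaves in the same way. Pairwise statistics see nothing in such a source, and its log-density is not finite. This leads to our question:

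*When do several modalities determine their independent factors, and what exactly goes wrong when they do not?*

We answer it for finite sources that are minimal and pairwise connected. For dependent pairs, connectedness places us in the regime that [1, 2] regard as realistic, where Minimum Necessary Information (MNI) is unattainable. Under these assumptions, and for every $M\ge2$, we prove the following.

- **Unique factorization.** The prime factors, and the atoms $z_A$, are unique up to isomorphism (Theorem 2).
- **An exact identifiability criterion.** They are unique as random variables precisely when there is no parity twist between them (Theorem 3).
- **Location of the ambiguity.** Any two splittings are compatible modulo a canonical nilpotent group of symmetries. This group is trivial for $M=2$ and abelian for $M=3$ (Theorem 1).

These statements parallel the Remak–Krull–Schmidt theorem for finite groups [6]. A source has no multiplication, so the main work is to extract a center from the distribution alone. Appendix B describes earlier work and the techniques we borrow.

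## 2 Problem formulation

**Definition 2.1 (Source).** A *source* is a tuple $X=(X_1,\dots,X_M)$ of finitely valued random variables. We write $\mu$ for its mass function, $\Omega$ for its support, and $\Sigma_i$ for the support of $X_i$.

An *isomorphism* $X\cong Y$ is a tuple of bijections, one per modality, carrying one law to the other. A *symmetry* is an isomorphism from a source to itself. The *product* $X\otimes Y$ has modalities $(X_i,Y_i)$, with $X$ and $Y$ independent.

**Definition 2.2 (Factorization).** A *factorization* of $X$ is a family of mutually independent sources $z^1,\dots,z^K$ such that, for every $i$, the variables $X_i$ and $(z^1_i,\dots,z^K_i)$ determine each other. A *splitting* is a factorization with two members. A source is *trivial* if it is constant. It is *prime* if it is nontrivial and has no splitting into two nontrivial factors.

Encoders are therefore lossless and see one modality each, and are otherwise arbitrary. We write $z\equiv\tilde z$ if $z_i$ and $\tilde z_i$ determine each other for every $i$. This compares variables, whereas $z\cong\tilde z$ compares only laws. A *common refinement* of splittings $(a,b)$ and $(c,d)$ is a factorization $(z^{ac},z^{ad},z^{bc},z^{bd})$ with $a\equiv(z^{ac},z^{ad})$, $c\equiv(z^{ac},z^{bc})$, and likewise for $b$ and $d$.

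**Definition 2.3 (Atoms and pairwise components).** A factor *involves* modality $i$ if its $i$-th component is nonconstant. An *atomic decomposition* is a factorization $(z_A)$, indexed by nonempty sets of modalities, in which every nontrivial factor of $z_A$ involves exactly the modalities in $A$. Its pairwise components are
$$
\mathbf s_{ij}=(z_{A,i})_{i,j\in A},\qquad \mathbf u_{ij}=(z_{A,i})_{i\in A,\ j\notin A}.
$$

This adapts the atoms of [1] in two ways. We require mutual independence, and each modality in $A$ has its own view $z_{A,i}$ of the atom.

**Definition 2.4 (Regular source).** A source is *regular* if it has both of the following properties.

- *Minimal:* distinct values of $X_i$ give distinct conditional laws of the other modalities.
- *Pairwise connected:* for $i\ne j$, the support of $(X_i,X_j)$ is a connected bipartite graph. Equivalently, $f(X_i)=g(X_j)$ almost surely only when both sides are constant.

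Minimality can always be arranged by passing to sufficient statistics, which preserves products (Appendix C). Connectedness says that every pair has zero Gács–Körner common information [7]. Regularity allows exact constraints among three or more modalities.

> **Problem statement.** Given the law of a regular source, decide whether its prime factors, atoms and pairwise components are unique, both up to $\cong$ and up to $\equiv$.

## 3 Unique factorization beyond two modalities

We first describe one mechanism that creates ambiguity. We then show that it cannot change the laws of the factors, and that without it there is no ambiguity.

### 3.1 Twists and the center

**Definition 3.1 (Twist).** A *twist of $Y$ by $W$* is a family $(h_w)_{w\in\Omega^W}$ of symmetries of $Y$ such that the $i$-th component of $h_w$ depends only on $w_i$. It is *nontrivial* if $w\mapsto h_w$ is not constant. It is a *parity twist* if it is nontrivial, its values commute, and $h_w^p=\mathrm{id}$ for some prime $p$ and all $w$.

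If $(W,Y)$ is a splitting, then so is $(W,h_W(Y))$. Indeed, each modality can apply its own part of $h_W$, and the result is again independent of $W$.

A *conservation law modulo $p$* for $W$ is a family of functions $\theta_i$ with values in $\mathbb Z_p$, not all constant, such that $\sum_i\theta_i(W_i)=0$ almost surely.

**Definition 3.2 (Center).** A group $H$ of symmetries of $X$ is *$s$-free* if the following holds. For every $g\in H$, every modality $i$, and every set $S\not\ni i$ with $|S|\le s$, some element of $H$ agrees with $g$ in modality $i$ and is the identity in all modalities of $S$.

It suffices to check this for $g$ in a generating set. Hence there is a largest $s$-free group, denoted $Z_s(X)$. The *center* of $X$ is $Z(X)=Z_1(X)$.

For splittings $(a,b)$ and $(c,d)$, define two ways of recombining points $x,y\in\Omega$:
$$
x\circ y=(x^a,y^b),\qquad x*y=(x^c,y^d).
$$
If the splittings have a common refinement, these operations can be performed in either order. In general this remains true modulo the center.

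> **Theorem 1 (The ambiguity lies in the center).** Let $X,Y,W$ be regular sources.
>
> 1. $Z(X)$ is a normal subgroup of the symmetry group, nilpotent of class at most $M-2$.
> 2. For any two splittings of $X$ and all $x,y,x',y'\in\Omega$, the points
> $$(x*y)\circ(x'*y')\quad\text{and}\quad(x\circ x')*(y\circ y')\tag{1}$$
> lie in the same $Z(X)$-orbit.
> 3. If there is a nontrivial twist of $Y$ by $W$, then there is a parity twist. Its prime $p$ can be chosen so that $p$ divides $|Z(Y)|$ and $W$ has a conservation law modulo $p$.

*Proof.* See Appendix D.2.

### 3.2 Identifiability guarantees

> **Theorem 2 (Unique factorization).** Let $X$ be a regular source. Then $X$ has a prime factorization. Any two prime factorizations have the same number of factors and, after reordering, isomorphic factors. Moreover, $X$ has an atomic decomposition, and any two satisfy $z_A\cong\tilde z_A$ for every $A$.

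*Proof.* See Appendix D.3.

The isomorphisms between factors combine into a symmetry of $X$. Thus two prime factorizations differ only by a symmetry of the data. In particular, the entropies $H(z_{A,i})$ and the list of occupied regions of the Venn diagram depend only on the law of $X$.

> **Theorem 3 (Exact criterion).** Let $X$ be a regular source.
>
> 1. A splitting $(a,b)$ has a common refinement with every splitting of $X$ if and only if there is no parity twist of $a$ by $b$ or of $b$ by $a$.
> 2. A prime factorization is the only one, up to order and $\equiv$, if and only if there is no parity twist of one member by another.
> 3. An atomic decomposition is the only one, up to $\equiv$, if and only if there is no parity twist of one atom by another. This is also the exact condition for all $\mathbf s_{ij}$ and $\mathbf u_{ij}$ to be unique up to relabeling.

*Proof.* See Appendix D.4.

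> **Corollary 4.** The primes, atoms and pairwise components of a regular source are unique as variables in each of these cases:
>
> - it has no conservation law modulo any prime, as happens under full support;
> - it has no symmetry other than the identity;
> - $M=2$.

*Proof.* A conservation law or a symmetry of a factor gives one of the whole source. For $M=2$, every center is trivial. Apply Theorem 1(3) and Theorem 3. ∎

## 4 Examples

**A parity check can confound a noisy atom.** Let $M=4$. Let $W$ be a uniform triple of bits with even parity on modalities $1,2,3$, with $W_4=0$. Independently, let $Y\in\{0,1\}^4$ have law proportional to $2+(-1)^{y_1+y_2+y_3+y_4}$. Both sources are regular. Both are prime, because a splitting of a binary source divides its modalities into independent groups.

The maps $h_w(y)=y+w \bmod 2$ form a parity twist. So $Y$ and $Y+W$ are equally valid choices of $z_{\{1,2,3,4\}}$, although $Y$ has full support. They have the same law, as Theorem 2 requires.

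**Identifiability without pairwise dependence.** Let $g,h$ be independent uniform elements of the alternating group $A_5$, and let $Y=(g,h,gh)$. This source is regular and pairwise independent.

A conservation law would make $\theta_3(\cdot)-\theta_3(1)$ a nonzero homomorphism $A_5\to\mathbb Z_p$, and none exists. Now take $n$ independent copies of $Y$ and scramble each modality by an unknown bijection. By Theorems 1 and 3, the only prime factorization is the one formed by the primes of the individual copies.

**Neither assumption can be dropped.** Let $k\in\{0,\dots,5\}$ have probability proportional to $2^k$. It has two splittings:

| Splitting | Weights of the two factors |
|---|---|
| $(k\bmod2,\ \lfloor k/2\rfloor)$ | $(1,2)$ and $(1,4,16)$ |
| $(\lfloor k/3\rfloor,\ k\bmod3)$ | $(1,8)$ and $(1,2,4)$ |

The four factors are prime and pairwise nonisomorphic. So uniqueness of primes fails for $(k,k)$, which is minimal but not connected. It also fails for $(k,0)$, which is connected but not minimal.

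## 5 Limitations and future directions

The results concern finite alphabets, exact independence and population laws. They give no sample bounds or efficient algorithm. They exclude exactly shared variables, and they cover private noise only after it has been removed by sufficiency.

Continuous sources have a further ambiguity. Two independent Gaussian pairs with equal correlation can be rotated into each other, so the case $M=2$ of Corollary 4 fails for them. A classification covering both rotations and twists remains open here, as does a stable version for approximate factorizations.

## 6 Conclusion

A finite, minimal, pairwise-connected source determines the laws of its independent prime factors and of its atoms. It determines the variables themselves unless one can twist another. A twist needs both a modular conservation law and a matching symmetry, and it first becomes possible with three modalities.

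## References

[1] V. Rizou, P. Frossard, D. Thanou. RePercENT: Scaling disentangled representation learning beyond two modalities. arXiv:2606.05109, 2026.

[2] C. Wang et al. An information criterion for controlled disentanglement of multimodal data. ICLR, 2025.

[3] D. Yao et al. Multi-view causal representation learning with partial observability. ICLR, 2024.

[4] H. Vo, M. Martínez-García, J. Fischer, I. Valera. Aligned, yet distinct: Shared-private factorization of multimodal representations with formal guarantees. arXiv:2611.36054, 2026.

[5] L. Gresele, P. K. Rubenstein, A. Mehrjou, F. Locatello, B. Schölkopf. The incomplete Rosetta Stone problem: Identifiability results for multi-view nonlinear ICA. UAI, 2019.

[6] D. J. S. Robinson. *A Course in the Theory of Groups*, 2nd ed., Section 3.3. Springer, 1996.

[7] P. Gács, J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory* 2, 1973.

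[8] R. McKenzie, G. McNulty, W. Taylor. *Algebras, Lattices, Varieties*, Vol. I, Chapter 5. Wadsworth, 1987.

[9] C. C. Chang, B. Jónsson, A. Tarski. Refinement properties for relational structures. *Fundamenta Mathematicae* 55, 1964.

[10] R. McKenzie. Cardinal multiplication of structures with a reflexive relation. *Fundamenta Mathematicae* 70, 1971.

[11] A. Bhangale, S. Khot, Y. P. Liu, D. Minzer. On approximability of satisfiable k-CSPs: VII. arXiv:2411.15136, 2024.

[12] L. Lovász. On the cancellation law among finite relational structures. *Periodica Mathematica Hungarica* 1, 1971.

[13] L. Lovász. The rank of connection matrices and the dimension of graph algebras. *European Journal of Combinatorics* 27, 2006.

[14] M. Dyer, D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM Journal on Computing* 42, 2013.

[15] M. Bridson, C. F. Miller III. Structure and finiteness properties of subdirect products of groups. *Proceedings of the London Mathematical Society* 98, 2009.

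[16] S. Bravyi, M. Vyalyi. Commutative version of the local Hamiltonian problem and common eigenspace problem. *Quantum Information and Computation* 5, 2005.

## A Useful notation

| Symbol | Meaning |
|---|---|
| $\Omega^Y,\ \mu^Y,\ \Sigma_i^Y$ | support, law and alphabets of $Y$ |
| $x^a$ | value of the factor $a$ at $x\in\Omega$ |
| $x\sim_s y$ | $x$ and $y$ lie in the same $Z_s$-orbit |
| $\Omega_s$ | the orbit space $\Omega/Z_{s+1}$ |
| $L_s$ | the permutation group induced by $Z_s$ on $\Omega_s$ |

Symmetries preserve $\mu$. We regard $\mu$ as a function on $\Omega_s$, whose value on an orbit is the mass of any one of its points.

## B Supplementary related work

**Identifiability.** Gresele et al. [5] recover independent components from noisy views, assuming smooth invertible mixing and a rank condition on log-density derivatives. Yao et al. [3] and Vo et al. [4] identify content that views share exactly. These results concern continuous models. They neither contain ours nor follow from it.

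**Unique factorization.** Beyond groups, the theorems of Birkhoff–Ore and Jónsson–Tarski use permuting congruences or an operation with a neutral element [8]. Chang, Jónsson and Tarski [9] and McKenzie [10] prove refinement theorems for connected binary relations, which are the closest relatives of our case $M=2$. We know of no earlier unique factorization theorem for relations of arbitrary arity, weighted or not, that assumes only minimality and pairwise connectedness. Connectedness and conservation laws appear in [11], the latter as Abelian embeddings.

**Borrowed techniques.**

- The operations $\circ$ and $*$ are the decomposition functions of [9].
- Lemma 1 uses the standard commutator argument for subdirect products [15].
- The use of two overlapping commuting maps in Lemma 3 follows an idea from [16].
- Lemma 5 is a weighted form of Lovász's homomorphism counting [12, 13]. Converting rank-one identities into symmetries of a power resembles [14].
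- Taking logarithms to make a product linear is standard in nonlinear ICA [5].
- Lemma 6 is modeled on Fitting's lemma [6].

We prove every version that we use.

## C Background

**Local maps.** A map between supports is *local* if the $i$-th component of its output depends only on the $i$-th components of its inputs. Isomorphisms are the law-preserving bijections of supports that are local in both directions. A local permutation of $\Omega$ has a local inverse, since the inverse is one of its powers. We regard a nonempty subset of $\Omega$ as a source, with law proportional to $\mu$.

**Products.** A product is regular if and only if both factors are. For minimality, this holds because conditional laws multiply. For connectedness, a path in a product projects to each factor. Conversely, paths in the two factors can be padded to equal length by backtracking and then combined. All sources in Appendix D are regular.

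**Passing to a minimal source.** Merge values of $X_i$ that give the same conditional law of the other modalities, and call the result $T_i$. The ratio $\mu(x)/\prod_i\Pr(X_i=x_i)$ depends only on the merged values, so it equals the corresponding ratio for $T$. Distinct merged values have distinct slices of this ratio, so $T$ is minimal. The construction preserves connectedness. It commutes with products because conditional laws multiply.

**Recombination.** For every splitting,
$$
x*x=x,\qquad (x*y)*(x'*y')=x*y',\qquad \mu(x*y)\,\mu(y*x)=\mu(x)\,\mu(y).\tag{2}
$$

## D Proofs

### D.1 Preliminary lemmas

**Lemma 1.** The groups $Z_s(Y)$, $s\ge1$, form a decreasing chain of normal subgroups of the symmetry group. Moreover,
$$
Z_{M-1}=1,\qquad [Z_s,Z_r]\subseteq Z_{s+r},\qquad Z_s(Y)\times Z_s(Y')\subseteq Z_s(Y\otimes Y').
$$

*Proof.* An $(s+1)$-free group is $s$-free. Conjugates and direct products of $s$-free groups are $s$-free. This gives the chain, normality and the last inclusion.

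A symmetry that is the identity outside modality $i$ sends each value of $Y_i$ to one with the same conditional law. By minimality it is the identity. Hence $Z_{M-1}=1$.

Let $g\in Z_s$ and $h\in Z_r$. Split a set $S\not\ni i$ of size at most $s+r$ as $S'\cup S''$, with $|S'|\le s$ and $|S''|\le r$. Choose $g'\in Z_s$ and $h'\in Z_r$ agreeing with $g$ and $h$ in modality $i$, and trivial on $S'$ and $S''$ respectively. Then $[g',h']$ agrees with $[g,h]$ in modality $i$ and is trivial on $S$. So $[Z_s,Z_r]$ is $(s+r)$-free. ∎

**Lemma 2.** Let $h$ be a twist of $Y$ by $W$, let $w,w'\in\Omega^W$, and let $i\ne j$. Some product of elements $h_vh_{v'}^{-1}$ agrees with $h_wh_{w'}^{-1}$ in modality $i$ and is trivial in modality $j$. Consequently $h_wh_{w'}^{-1}\in Z(Y)$.

*Proof.* By connectedness there are values $w_i=t_0,t_1,\dots,t_n=w'_i$ and points $v^k,\tilde v^k\in\Omega^W$ with
$$
v^k_i=t_{k-1},\qquad \tilde v^k_i=t_k,\qquad v^k_j=\tilde v^k_j .
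$$
The product $\prod_{k=1}^n h_{v^k}h_{\tilde v^k}^{-1}$ telescopes in modality $i$, and each term is trivial in modality $j$. Hence the elements $h_vh_{v'}^{-1}$ generate a $1$-free group. ∎

The next lemma controls how the center of a product can couple its factors.

**Lemma 3.** Let $s\ge1$ and $g\in Z_s(Y\otimes Y')$. For $\eta\in\Omega^{Y'}$, let $g^\eta(y)$ be the $Y$-part of $g(y,\eta)$. Then:

1. $g^\eta\in Z_s(Y)$;
2. $(y,\eta)\sim_s(\tilde y,\tilde\eta)$ if and only if $y\sim_s\tilde y$ and $\eta\sim_s\tilde\eta$;
3. $g^\eta(g^{\tilde\eta})^{-1}\in Z_{s+1}(Y)$ for all $\eta,\tilde\eta$.

*Proof.* Part 2 follows from part 1, applied to both factors, and Lemma 1. We prove part 1 by downward induction on $s$, for all pairs of sources at once. It is clear for $s\ge M-1$. Assume parts 1 and 2 at all levels above $s$.

*Step 1: $g^\eta$ permutes the $\sim_{s+1}$-classes and preserves $\mu^Y$.* In this step we work with classes. By normality and the induction hypothesis, $g$ permutes pairs of classes. Write $g(y,\eta)=(Ty,O(y))$.

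On $Y\otimes Y'\otimes Y'$, let $g_{12}$ and $g_{13}$ apply $g$ to the indicated factors. Both lie in $Z_s$, so they commute modulo $Z_{2s}\subseteq Z_{s+1}$. Applying them in both orders to $(y,\eta,\eta)$ gives
$$
\bigl(T^2y,\,O(y),\,O(Ty)\bigr)=\bigl(T^2y,\,O(Ty),\,O(y)\bigr).
$$
Thus $O(Ty)=O(y)$. So $Ty$ determines $g(y,\eta)$, and hence $y$. Therefore $T$ is a permutation.

Since $g$ preserves the product law,
$$
\frac{\mu^Y(Ty)}{\mu^Y(y)}=\frac{\mu^{Y'}(\eta)}{\mu^{Y'}(O(y))}.
$$
This ratio is constant along each cycle of $T$, and its product over the cycle is $1$. So it equals $1$.

*Step 2: $g^\eta$ is surjective.* Fix $x\in\Omega^Y$. By Step 1, some $y$ satisfies $g^\eta(y)\sim_{s+1}x$. Suppose $g^\eta(y)\sim_r x$ with $r>s$, and write $x=t\,g^\eta(y)$ with $t\in Z_r(Y)$. The maps $g$ and $t\times\mathrm{id}$ commute modulo $Z_{r+1}$. By the induction hypothesis, $g^\eta(ty)\sim_{r+1}x$. Repeating this reaches $\sim_{M-1}$, which is equality.

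*Step 3.* The map $g^\eta$ is local, bijective and law-preserving, so it is a symmetry. Its $i$-th component depends only on $g_i$ and $\eta_i$, and is trivial whenever $g_i$ is. As $g$ ranges over the $s$-free group $Z_s(Y\otimes Y')$, the maps $g^\eta$ therefore generate an $s$-free group. This proves part 1.

For part 3, let $S\not\ni i$ be nonempty with $|S|\le s+1$, and pick $j\in S$. Choose $\hat g\in Z_s$ agreeing with $g$ in modality $i$ and trivial on $S\setminus\{j\}$. Then $\eta\mapsto\hat g^\eta$ is a twist of $Y$ by $Y'$ whose values are trivial on $S\setminus\{j\}$. Lemma 2 gives a product of its ratios that agrees with $g^\eta(g^{\tilde\eta})^{-1}$ in modality $i$ and is trivial on $S$. So all these ratios generate an $(s+1)$-free group. ∎

**Layers.** We now have a tower of quotients
$$
\Omega=\Omega_{M-2}\to\cdots\to\Omega_1\to\Omega_0=\Omega/Z .
$$
For $1\le s\le M-2$, the group $L_s$ is abelian by Lemma 1. It acts faithfully on $\Omega_s$, and its orbits are the fibers of $\Omega_s\to\Omega_{s-1}$. We write the action as $l+x$. Lemma 3 gives
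$$
\Omega_s(Y\otimes Y')=\Omega_s(Y)\times\Omega_s(Y'),\qquad L_s(Y\otimes Y')=L_s(Y)\times L_s(Y').
$$
A splitting $(c,d)$ therefore gives complementary projections $e_c,e_d$ on each $L_s$. Its operation $*$ descends to every $\Omega_s$, and for $s\ge1$,
$$
(l+x)*(l'+y)=e_cl+(1-e_c)l'+(x*y).\tag{3}
$$

**Lemma 4 (Lifting).** Let $F:\Omega\to\Omega$ be local and descend to every $\Omega_s$. Suppose it induces a $\mu$-preserving permutation of $\Omega_0$. Suppose also that, for each $s\ge1$, there is a surjection $F_s:L_s\to L_s$ with $F(l+x)=F_sl+F(x)$ on $\Omega_s$. Then $F$ is a symmetry.

*Proof.* Assume $F$ is onto $\Omega_{s-1}$. Every point of $\Omega_s$ then has the form $l'+F(x)$, which equals $F(l+x)$ when $F_sl=l'$. By induction, $F$ is onto $\Omega$. It preserves $\mu$ because $\mu$ factors through $\Omega_0$. ∎

**Counting assignments.** Fix sources $Y,W$ and put $E=\bigl(\prod_i\Sigma_i^Y\bigr)\times\Omega^W$. An *assignment into $U$* is a family of maps $\phi_i:\Sigma_i^Y\times\Sigma_i^W\to\Sigma_i^U$. For $k\in\mathbb Z_{\ge0}^E$, define
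$$
\mathrm{wt}_k(\phi)=\prod_{e\in E}\mu^U(\phi(e))^{k_e},\qquad 0^0=1 .
$$
The weight of a set of assignments is the sum of their weights. An assignment into $U\otimes U'$ is a pair of assignments, and its weight is the product of theirs.

**Lemma 5.** Let $\mathcal A$ be a set of assignments into $Y$ containing the projection $(y,w)\mapsto y$. Let $\mathcal B$ be a set of assignments into $U$ with $\mathrm{wt}_k(\mathcal A)=\mathrm{wt}_k(\mathcal B)$ for all $k$. Then some $\phi\in\mathcal B$ is such that $\phi(\cdot,w)$ is an isomorphism $Y\to U$ for every $w\in\Omega^W$.

Consequently, $Y\otimes V\cong U\otimes V$ implies $Y\cong U$.

*Proof.* Associate with each assignment the vector $(\mu(\phi(e)))_{e\in E}$. The two resulting finite multisets have equal sums for every monomial. By polynomial interpolation they coincide. So some $\phi\in\mathcal B$ satisfies $\mu^U(\phi(y,w))=\mu^Y(y)$ for all $(y,w)\in E$.

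If $\phi_i(\cdot,w_i)$ identified two values, they would have the same conditional law in $Y$. So each of these maps is injective. The image of $\phi(\cdot,w)$ then has total mass $1$, so each is also surjective.

For the last claim, take $W$ trivial and count all assignments into the two products. The total weight of assignments into $V$ is positive, because a constant map to a support point contributes. Cancel this weight and apply the first claim. ∎

### D.2 Proof of Theorem 1

Part 1 follows from Lemma 1.

**Part 2.** Let $\omega,\omega'$ be the two points in (1).

*Step 1: positive kernels cannot separate them.* Let $K:\Omega\times\Omega\to(0,\infty)$ satisfy
$$
K(\xi,\xi')=K^a(\xi^a,\xi'^a)\,K^b(\xi^b,\xi'^b)=K^c(\xi^c,\xi'^c)\,K^d(\xi^d,\xi'^d)
$$
with positive factors. We claim that the rows $K(\omega,\cdot)$ and $K(\omega',\cdot)$ are proportional.

Let $\lambda(\xi)\in\mathbb R^\Omega$ be $\log K(\xi,\cdot)$ minus its unweighted mean. Let $P$ and $Q$ be the orthogonal projections of $\mathbb R^\Omega$ onto functions of the $a$-coordinate and of the $c$-coordinate. Then
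$$
\lambda(\xi\circ\xi')=P\lambda(\xi)+(1-P)\lambda(\xi'),\qquad \lambda(\xi*\xi')=Q\lambda(\xi)+(1-Q)\lambda(\xi').
$$
Put $\delta(\xi)=\lambda(\xi)-\lambda(y')$. Both $P$ and $Q$ map the finite set $\delta(\Omega)$ into itself. Restrict them to its span.

There $PQP$ is positive semidefinite and has only finitely many distinct powers, so it is idempotent. For $B=(1-P)QP$ we get $B^\top B=PQP-(PQP)^2=0$. Hence $QP=PQP=PQ$, and
$$
\delta(\omega)=PQ\,\delta(x)+P(1-Q)\,\delta(y)+(1-P)Q\,\delta(x')=\delta(\omega').
$$
This proves the claim. In particular,
$$
K(\omega,\omega)\,K(\omega',\omega')=K(\omega,\omega')\,K(\omega',\omega).\tag{4}
$$

*Step 2: identity (4) produces a twist.* Let $Y=X\otimes X$ and $\sigma=(\omega,\omega')\in\Omega^Y$. Let $W$ be a product of copies of $X$ indexed by the pairs $(\xi,\xi')\in\Omega^2$. Let $w,w'\in\Omega^W$ have entries $\xi$ and $\xi'$, respectively, at index $(\xi,\xi')$.

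Define $K_k(\xi,\xi')$ as the weight $\mathrm{wt}_k$ of the set of assignments into $X$ with
$$
\phi(\sigma,w)=\xi,\qquad\phi(\sigma,w')=\xi' .
$$
It is positive, because reading off the copy of $X$ with index $(\xi,\xi')$ is such an assignment and has positive weight. It factors along every splitting of $X$. So (4) holds for every $K_k$.

The left side of (4) is the weight of the assignments into $Y$ that send both $(\sigma,w)$ and $(\sigma,w')$ to $\sigma$. These include the projection. The right side is the weight of those sending $(\sigma,w)$ to $\sigma$ and $(\sigma,w')$ to $(\omega',\omega)$.

Lemma 5 therefore gives a twist $h$ of $Y$ by $W$ with $h_w\sigma=\sigma$ and $h_{w'}\sigma=(\omega',\omega)$. By Lemma 2, $(\omega,\omega')\sim_1(\omega',\omega)$. By Lemma 3, $\omega\sim_1\omega'$.

**Part 3.** Fix $o\in\Omega^W$ and replace $h_w$ by $h_wh_o^{-1}$. Now $h_o=\mathrm{id}$, and all values lie in $Z(Y)$ by Lemma 2.

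If some value fails to commute with some $g\in Z(Y)$, replace the twist by $w\mapsto[h_w,g]$. This is again a nontrivial twist that is the identity at $o$. Each replacement moves the values one level down the chain $Z_s$, so the process stops.

The values now generate an abelian group of exponent $n>1$. Choose a prime $p\mid n$ and raise every value to the power $n/p$. The result is a parity twist with a value of order $p$ in $Z(Y)$.

Its values generate a nonzero $\mathbb F_p$-vector space $H\subseteq\bigoplus_iH_i$, where $H_i$ is the projection of $H$ to modality $i$. By minimality, $H$ has no nonidentity element supported on a single modality. So the inclusion is proper, and some nonzero linear functional $\sum_i\chi_i$ vanishes on $H$.

Put $\theta_i(w_i)=\chi_i((h_w)_i)$. These functions sum to zero on $\Omega^W$, and $\theta_i(o_i)=0$. They are not all zero, because the elements $(h_w)_i$ generate $H_i$. So they form a conservation law. ∎

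### D.3 Proof of Theorem 2

Call a local map $m:\Omega\times\Omega\to\Omega$ a *mixer* if it descends to every $\Omega_s$ and has two properties:

- On $\Omega_0$ it satisfies the three identities (2).
- For each $s\ge1$ there is an endomorphism $f$ of $L_s$, its *coefficient*, such that on $\Omega_s$,
$$m(l+x,\,l'+y)=fl+(1-f)l'+m(x,y).$$

Mixers arise from pairs of splittings. By Theorem 1, the two expressions in (1) are equal on $\Omega_0$. Comparing their $a$-parts and their $b$-parts shows that, on $\Omega_0$,
$$
(x*y)^a\text{ depends only on }x^a,y^a,\qquad (x*y)^b\text{ depends only on }x^b,y^b.\tag{5}
$$
Fix $o\in\Omega$. For $x,y\in\Omega^a$ put
$$
m(x,y)=\bigl((x,o^b)*(y,o^b)\bigr)^a.\tag{6}
$$
By (5),
$$
(x,o^b)*(y,o^b)\ \sim_1\ (m(x,y),o^b).\tag{7}
$$
So $m$ inherits (2) on $\Omega_0^a$. By (3) it has coefficient $e_ae_c$, restricted to $L_s(a)$. Thus $m$ is a mixer on $a$.

**Lemma 6 (Fitting decomposition).** Let $m$ be a mixer on $Y$, let $o\in\Omega^Y$, and let $R$ be the eventual image of $x\mapsto m(x,o)$ under iteration. Then $Y\cong R\otimes R'$ for some source $R'$. If $R$ is a single point, then $x\mapsto m(o,x)$ is bijective.

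*Proof.* Put $m_1=m$ and $m_{n+1}(x,y)=m(m_n(x,y),y)$. Then $m_n$ is a mixer with coefficient $f^n$, and it equals $m$ on $\Omega_0$. Choose $N$ so that $F=m_N(\cdot,o)$ and every $\pi=f^N$ are idempotent. Let $G$ be an idempotent power of $m_N(o,\cdot)$. Then $R=F(\Omega)$, and we put $R'=G(\Omega)$.

On $\Omega_0$ we have $F=m(\cdot,o)$ and $G=m(o,\cdot)$. On each higher layer,
$$
F(l+x)=\pi l+Fx,\qquad G(l+x)=(1-\pi)l+Gx .
$$
We show that $\Phi(x)=(Fx,Gx)$ is an isomorphism onto $R\otimes R'$.

*Injectivity and locality.* The map $m_N\circ\Phi$ is the identity on $\Omega_0$, by (2). It commutes with each $L_s$, since $\pi^2+(1-\pi)^2=1$. By Lemma 4 it is a symmetry. So $\Phi$ has the local left inverse $(m_N\circ\Phi)^{-1}\circ m_N$.

*Surjectivity.* Let $(r,r')\in R\times R'$. The point $x=m(r,r')$ satisfies $\Phi(x)=(r,r')$ on $\Omega_0$. Suppose some $x$ satisfies this on $\Omega_{s-1}$. On $\Omega_s$ we then have $r=l+Fx$ and $r'=l'+Gx$ for some $l,l'\in L_s$. Applying the idempotents $F$ and $G$ gives
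$$
r=\pi l+Fx,\qquad r'=(1-\pi)l'+Gx .
$$
So $\pi l+(1-\pi)l'+x$ is a solution on $\Omega_s$. By induction there is a solution on $\Omega$.

*The law.* By (2) on $\Omega_0$, we have $\mu(Fx)\mu(Gx)=\mu(x)\mu(o)$. Hence $\Phi$ carries $\mu$ to the product law.

Finally, suppose $R$ is a point. Then $G$ is injective and idempotent, so $G=\mathrm{id}$. Hence $m(o,\cdot)$ is the identity on $\Omega_0$. Also $\pi=0$, because $L_s$ acts faithfully. So $f$ is nilpotent and $1-f$ is invertible. Lemma 4 shows that $m(o,\cdot)$ is bijective. ∎

**Lemma 7.** If $(a,b)$ and $(c,d)$ are splittings of $X$ and $a$ is prime, then $a$ is isomorphic to a factor of $c$ or of $d$.

*Proof.* Let $m$ be the mixer (6). By Lemma 6 and primality, either $m(\cdot,o^a)$ or $m(o^a,\cdot)$ is bijective. Exchanging $c$ and $d$ exchanges these maps, so assume the first is bijective. Define local maps
$$
\varphi:\Omega^a\to\Omega^c,\ \ \varphi(x)=(x,o^b)^c,\qquad \psi:\Omega^c\to\Omega^a,\ \ \psi(y)=(y,o^d)^a .
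$$
Then $\psi\varphi=m(\cdot,o^a)$ is bijective. So $\varphi$ has a local left inverse, and the eventual image of $\varphi\psi$ is $\varphi(\Omega^a)$.

Exchanging the roles of the two splittings in (6) gives a mixer $m'$ on $c$ with $m'(\cdot,o^c)=\varphi\psi$. By Lemma 6, $\varphi(\Omega^a)$ is isomorphic to a factor of $c$.

It remains to compare laws. On $\Omega_0^a$, the map $m(\cdot,o^a)$ is bijective and idempotent, hence the identity. By (7), the point $(x,o^b)*o$ is $\sim_1$-equivalent to $(x,o^b)$. Its $(c,d)$-coordinates are $(\varphi(x),o^d)$. Therefore
$$
\mu^c(\varphi(x))\,\mu^d(o^d)=\mu^a(x)\,\mu^b(o^b),
$$
and $\varphi$ is an isomorphism from $a$ onto $\varphi(\Omega^a)$. ∎

*Proof of Theorem 2.* Prime factorizations exist by induction on $|\Omega|$. Let $(z^k)$ and $(\tilde z^l)$ be two of them. Repeated use of Lemma 7 shows that $z^1$ is isomorphic to a factor of some $\tilde z^l$, and hence to $\tilde z^l$ itself. Cancel this factor by Lemma 5 and continue by induction.

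Let $z_A$ be the product of the primes $z^k$ that involve exactly the set $A$. By the uniqueness just proved, every nontrivial factor of $z_A$ is isomorphic to a product of some of these primes. So $(z_A)$ is an atomic decomposition.

Conversely, factor the atoms $\tilde z_A$ of any atomic decomposition into primes. This gives a prime factorization of $X$ in which the primes involving exactly $A$ are those of $\tilde z_A$. Hence $\tilde z_A\cong z_A$. ∎

### D.4 Proof of Theorem 3

By Theorem 1(3), there is a parity twist exactly when there is a nontrivial twist. We use the latter condition.

**Lemma 8.** If there is a nontrivial twist of $\bigotimes_lY^l$ by $\bigotimes_kW^k$, then there is a nontrivial twist of some $Y^l$ by some $W^k$.

*Proof.* Some two control values that differ in a single factor $W^k$ give different symmetries. Freeze the other control factors and normalize so that $h_o=\mathrm{id}$. By Lemma 2, all values lie in the center.

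Some $h_w$ changes the $Y^l$-part of some point. Let $\eta$ be the remaining parts of that point. By Lemma 3, $v\mapsto h_v^\eta$ is a twist of $Y^l$. It is the identity at $o$ and not at $w$. ∎

**Part 1, necessity.** Let $h$ be a nontrivial twist of $b$ by $a$, and put $b'=h_a(b)$. Then $(a,b')$ is a splitting. In a common refinement with $(a,b)$, the piece lying in both $a$ and $b'$ would be trivial, since these are independent. So $b'$ would be a function of $b$, and $h$ would be constant. The case of a twist of $a$ by $b$ is symmetric.

**Part 1, sufficiency.** Suppose neither factor twists the other nontrivially, and let $(c,d)$ be any splitting. We show that (5) holds on $\Omega$ itself. For $x,x'\in\Omega^a$ and $y,y'\in\Omega^b$, put
$$
m_{x,x'}(y,y')=\bigl((x,y)*(x',y')\bigr)^b .
$$
By (5), on $\Omega_0^b$ this operation does not depend on $x,x'$. It satisfies (2) there, since $m_{x,x}$ is a mixer.

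Let $f$ be $e_be_c$ restricted to $L_s(b)$. For $t\in L_s(a)$ and $l,l'\in L_s(b)$, equation (3) gives, on $\Omega_s^b$,
$$
m_{t+x,\,x'}(l+y,\,l'+y')=e_be_ct+fl+(1-f)l'+m_{x,x'}(y,y').\tag{8}
$$

*Step 1: $f$ is idempotent.* The map $y\mapsto m_{x,x'}(y,y)$ is the identity on $\Omega_0^b$ and commutes with each $L_s(b)$. By Lemma 4 it is a symmetry of $b$. For fixed $x'$, these maps form a twist of $b$ by $a$, which must be constant. Its value at $x=x'$ is the identity, so $m_{x,x'}(y,y)=y$ always.

By (8), $e_be_ct$ then acts trivially for every $t\in L_s(a)$. Thus $e_be_ce_a=0$. On $L_s(b)$ it follows that $f^2=e_be_c(1-e_a)e_c=f$.

*Step 2: $m_{x,x'}$ does not depend on $x,x'$.* Consider
$$
T_{x,x'}(y,y')=\bigl(m_{x,x'}(y,y'),\ m_{x,x'}(y',y)\bigr).
$$
By (2), it is a law-preserving involution of $\Omega_0^b\times\Omega_0^b$. On each higher layer its coefficient is
$$
\begin{pmatrix}f&1-f\\1-f&f\end{pmatrix},
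$$
which is an involution because $f^2=f$. By Lemma 4, $T_{x,x'}$ is a symmetry of $b\otimes b$.

Fixing either index gives a twist of $b\otimes b$ by $a$. By Lemma 8 this twist is constant. So $m_{x,x'}$ does not depend on $x,x'$. The same argument with $a$ and $b$ exchanged completes the proof of (5) on $\Omega$.

*Step 3: the refinement.* Fix $o\in\Omega$ and put
$$
z^{ac}=(X*o)^a,\quad z^{ad}=(o*X)^a,\quad z^{bc}=(X*o)^b,\quad z^{bd}=(o*X)^b .
$$
By (5), each is a local function of either factor in its name. The first two are jointly independent of the last two, because $a$ and $b$ are independent. Within each pair the members are independent, because $c$ and $d$ are. So all four are mutually independent.

The pair $(z^{ac},z^{bc})$ encodes $X*o$, so it is $\equiv c$. Likewise $(z^{ad},z^{bd})\equiv d$. Finally, $X=(X*o)*(o*X)$. Together with (5), this shows that $a\equiv(z^{ac},z^{ad})$ and $b\equiv(z^{bc},z^{bd})$.

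**Parts 2 and 3, necessity.** Suppose a member $W$ twists another member $Y$ nontrivially. Replacing $Y$ by $h_W(Y)$ gives a factorization with the same laws, so it is again prime or atomic. The new member is not a function of $Y$ and is independent of all the other members. So it is not $\equiv$ to any original member.

**Parts 2 and 3, sufficiency.** Suppose no member twists another nontrivially. By Lemma 8 and part 1, the splitting of any member against the rest has a common refinement with every splitting.

For primes, compare $z^k$ with a member $\tilde z^l$ of another prime factorization. If their common piece is nontrivial, then $z^k\equiv\tilde z^l$ by primality. Otherwise $z^k$ is a function of the members other than $\tilde z^l$. This cannot hold for every $l$, since $z^k$ is nonconstant. So every $z^k$ is $\equiv$ to some $\tilde z^l$. Distinct $k$ give distinct $l$ by independence, and the two lists have the same length by Theorem 2.

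For atoms, compare $z_A$ with $\tilde z_A$. The piece common to $z_A$ and $(\tilde z_B)_{B\ne A}$ is a factor of both. By Theorem 2 these have no isomorphic prime factors, so that piece is trivial. The same holds with the decompositions exchanged. Hence $z_A\equiv\tilde z_A$.

The atoms determine the pairwise components by definition. Conversely, let $i\in A$. By independence of the atoms, $\sigma(z_{A,i})$ is the intersection of $\sigma(\mathbf s_{ij})$ over $j\in A\setminus\{i\}$ and $\sigma(\mathbf u_{ij})$ over $j\notin A$. So the pairwise components are unique exactly when the atoms are. ∎
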